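# Bandits with Anonymous Feedback and Unrestricted Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic $K$-armed bandits in which rewards arrive after random delays, with no indication of which play produced them. Pike-Burke et al. (2018) showed that this anonymity costs little when the arms share a delay distribution with a known finite mean. With unrestricted, arm-dependent delays, however, the sum of the arriving rewards does not even identify the best arm. We show that square-root regret is recovered if the player also sees how many rewards arrive in each round. The delay distributions may then be unknown, differ between arms, have infinite mean and put mass at infinity.

For any fixed $q>0$, if each arm's rewards arrive within $d$ rounds with probability at least $q$, our algorithm has regret $\tilde O(\sqrt{KT}/q+\sqrt T/q^3)+Kd\,T^{o(1)}$ without knowing $q$ or $d$. We prove a matching lower bound of order $\sqrt{KT}/q$ for $K\ge q^{-4}$. The rate with labelled rewards is $\sqrt{KT/q}$, so anonymity has a multiplicative price of $q^{-1/2}$. The main new idea is to replay the opening of the game at random times and use it as a control for the backlog of old rewards.

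## 1 Introduction

Pike-Burke, Agrawal, Szepesvári and Grünewälder (2018) introduced bandits with delayed, aggregated anonymous feedback. Each reward is delayed at random, and the player sees only the sum of what arrives in each round. They asked how much this loss of information costs. When all arms have the same delay distribution and its mean $\mathbb E[\tau]$ is known, they obtained regret $O(\sqrt{KT\log K}+K\mathbb E[\tau]\log T)$. This nearly matched the bound of Joulani et al. (2013) for rewards labelled with their arm.

The labelled problem has since been solved with no assumptions on the delay distributions. Suppose every arm delivers its reward within $d$ rounds with probability at least $q$. Then the bound of Lancewicki et al. (2021) has the worst case form $\tilde O(\sqrt{KT/q}+d)$, whatever happens to the remaining rewards. We know of no comparable result for anonymous feedback. A labelled reward that arrives very late is just another sample. An anonymous one corrupts the measurement of whichever arm is then being played. With unrestricted delays, a constant fraction of all past rewards may be outstanding, and their mean may be far from that of the arms now under comparison.

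The model of Pike-Burke et al. combines two obstacles, anonymity and aggregation. A passage in the source file of their arXiv paper, suppressed in the typeset version, asks whether it would help to see the anonymous rewards individually. It points out that for binary rewards this reveals only the number of arrivals, and that there is no evident way to use that number.

We show that the count makes the difference between linear and square-root regret, and we determine the price of the anonymity that remains (Table 1).

| Feedback | Worst case regret |
|---|---|
| Delayed and labelled | $\tilde\Theta(\sqrt{KT/q})$ |
| Delayed and anonymous, with arrivals counted (this paper) | $\tilde\Theta(\sqrt{KT}/q)$ |
| Delayed, aggregated and anonymous | $\Omega((1-q)T)$ |

*Table 1: Rates for unknown arm-dependent delays when each arm delivers within $d$ rounds with probability at least $q$. Here $K\ge q^{-4}$ and $T$ is large.*

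### 1.1 Our Techniques and Results

Suppose the player divides time into blocks and plays a randomly chosen arm in each. The old rewards entering a block do not depend on that choice, so they shift the measurements of all arms equally. If the arms shared a delay distribution, this would suffice to rank them. With arm-dependent delays, the mean of an arm is the ratio of its delivered reward to its delivered count, and an unknown common shift can reverse the order of two ratios. The shift itself must be measured. A pause in play would reveal it, but the player cannot pause.

One stretch of the game has no backlog: its opening. The observations of the first $n$ rounds measure the response to the first $n$ plays directly. By repeating those plays in randomly chosen later blocks, the player can measure the shift. Each replay incurs the regret of the opening again, and becomes part of the longer openings replayed afterwards. We choose the phase lengths so that this recursion has depth at most $\log_2\log_2T$ and does not compound in the $\sqrt T$ term.

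This gives a worst case bound (Theorem 5) and a problem dependent bound that is polylogarithmic in $T$ (Theorem 7). Theorem 8 shows that the factor $1/q$ is necessary, even when all arms share one known delay distribution. That lower bound therefore also holds in the original model of Pike-Burke et al. Finally, Theorem 10 shows that the delays cannot be allowed to react to the plays. If they can, anonymous feedback forces nearly linear regret, while labelled feedback still allows $\sqrt T$.

### 1.2 Related Work

Garg and Akash (2019) and Wang et al. (2021) extended the aggregated model to rewards spread over several rounds. The algorithm of Wang et al. needs no prior knowledge and allows arm-dependent delays, but its guarantee requires finite mean delays. Cesa-Bianchi et al. (2018) found a multiplicative price for composite anonymous feedback with adversarial losses.

Manegueu et al. (2020) studied arm-dependent delays when a zero reward cannot be distinguished from a missing one. For tails $\mathbb P(\tau>m)\le m^{-\beta}$, they proved a lower bound of $T^{1-\beta}/8$, although rewards in their model are labelled. On the same class, Corollary 6 gives $\tilde O(\sqrt{KT})+K2^{1/\beta}T^{o(1)}$ from counts, with no labels and no knowledge of $\beta$.

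Several of our tools are borrowed. Phased elimination follows Auer and Ortner (2010). The use of Freedman's inequality and optional skipping follows Pike-Burke et al., as does the bridge period, which serves a different purpose here. Randomized blocks are switchback designs (Bojinov et al., 2023), and cancelling a common baseline by randomization appears in Greenewald et al. (2017) and Krishnamurthy et al. (2018). We linearize ratios as in Fieller (1954) and Dinkelbach (1967). Our estimator is that of Huber (1964), analysed by a monotonicity argument as in Catoni (2012). To our knowledge, replaying the opening and the schedule that makes it affordable are new.

### 1.3 Organization

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states the upper bounds and Section 5 the lower bounds. Section 6 concludes. Full proofs are in the appendix.

## 2 Problem Definition

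There are $K\ge2$ arms and a known horizon $T\ge\max\{K,4\}$. Arm $j$ has a reward distribution on $[0,1]$ with mean $\mu_j$. It also has a delay distribution on $\{0,1,\dots\}\cup\{\infty\}$, with distribution function $F_j$. The rewards $R_{l,j}$ and delays $\tau_{l,j}$ of all rounds and arms are mutually independent. In round $l$ the player chooses $J_l$, and we write $R_l=R_{l,J_l}$ and $\tau_l=\tau_{l,J_l}$. At the end of round $t$ the player observes

$$X_t=\sum_{l\le t}R_l\,\mathbb I\{l+\tau_l=t\}\qquad\text{and}\qquad N_t=\sum_{l\le t}\mathbb I\{l+\tau_l=t\}.$$

A player who sees the arriving rewards individually, without labels, can compute both. For Bernoulli rewards the two forms of feedback are equivalent.

**Regret definition.** Fix an optimal arm $j^*$, and let $\mu^*=\mu_{j^*}$ and $\Delta_j=\mu^*-\mu_j$. As in Pike-Burke et al., the regret is $\mathfrak R_T=\sum_{t\le T}\Delta_{J_t}$.

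**Assumptions on delay distribution.** We place no restriction on the $F_j$. Our bounds depend on the quantile

$$d(q)=\min\{d\ge1:\ F_j(d)\ge q\text{ for all }j\},$$

which is unknown to the player and may be infinite for some $q$.

**Why the count is needed.** The following is a version of the identifiability problem noted by Manegueu et al. Let one arm have Bernoulli($q$) rewards and no delay. Let a second arm always pay $1$, delivered at once with probability $q$ and otherwise lost. Then the $X_t$ are i.i.d. Bernoulli($q$) whatever is played. A player who sees only $X_t$ has expected regret at least $(1-q)T/2$ for one of the two orderings of the arms.

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\tilde O$ hides powers of $\log T$.

## 3 Our Algorithm

**Scores and scripts.** A *score* is either the function $f(r)=1$ or a function $f(r)=r-c$ with $c\in[0,1]$. The total score $Y_t$ arriving in round $t$ is $N_t$ or $X_t-cN_t$ respectively, so it is observable. Write $f_j=f(\mu_j)$ and $\bar Y_n=\frac1n\sum_{t\le n}Y_t$.

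A *script* is a sequence $s=(s_1,\dots,s_b)$ of arms. Its *response* is the expected score per round that its own plays deliver before it ends:

$$\theta(s)=\frac1b\sum_{u=1}^bf_{s_u}F_{s_u}(b-u).$$

For the script $j^b$, which repeats arm $j$,

$$\theta(j^b)=f_j\,w_j(b),\qquad\text{where}\quad w_j(b)=\frac1b\sum_{l=0}^{b-1}F_j(l).$$

The weight $w_j(b)$ is nondecreasing in $b$, and it is at least $q/2$ when $b\ge2d(q)$. The *opening* of length $n$ is the script $o_n=(J_1,\dots,J_n)$.

**Experiments.** Let $L$ be the smallest power of two that is at least $32\log_2T$. An *experiment* is specified by a list of at most $K+1$ scripts of a common length $b$, probabilities $\pi_s$, and a duration $\nu$ divisible by $b$. Different entries of the list are treated as different even if they consist of the same plays. In each of $\nu/b$ consecutive blocks $I_i$, the player draws a script $a_i\sim\pi$ independently and plays it.

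Given a score and a *tuning* $(g,\gamma)$ with $g\ge\gamma>0$, let

$$h=64\Big(gb+\frac g\gamma L\sqrt b+\frac1g\Big),\qquad\psi(y)=\max\{-h,\min\{y,h\}\}.$$

The estimate $\hat\theta(s)$ is any solution $x$ of

$$\sum_{i:\,a_i=s}\psi\Big(\sum_{t\in I_i}Y_t-bx\Big)=0.$$

Here $g$ bounds the average size of the backlog and $\gamma$ is the target accuracy. Clipping protects against bursts of old rewards.

**Algorithm overview.** Let $C_1$ be the absolute constant of Lemma 2 below, taken to be a power of two. Let $\bar K$ be $K$ rounded up to a power of two. The algorithm takes a power of two $q_0\le1$, the smallest quantile level to which it adapts. Put

$$\alpha_0=2^{-10}q_0,\qquad H_0=4C_1L^4/\alpha_0^2.$$

It also takes a power of two $b_0\ge(L/\alpha_0)^2$. A pilot finds a usable block length and estimates the weights. Each phase then measures one reference arm against the opening, and the other active arms against the reference arm.

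> **Algorithm 1: Elimination with Replayed Openings**
>
> **Pilot.** Play arm 1 for $b_0$ rounds. For $b=b_0,2b_0,4b_0,\dots$, run an experiment of duration $2\bar KH_0b$ on $o_b,1^b,\dots,K^b$ with equal probabilities. Using score $1$ and tuning $(L,\alpha_0)$, set
> $$\hat w_j=\hat\theta(j^b)-\hat\theta(o_b)+\bar Y_b,\qquad\hat q=\min\{1,\hat w_1,\dots,\hat w_K\}.$$
> Stop as soon as $\hat q\ge q_0/4$, and keep $b$, $\hat q$ and the $\hat w_j$. Let $\alpha$ be the largest power of two that is at most $\hat q/256$. Set $\mathcal A_0=\{1,\dots,K\}$ and $c_0=0$.
>
> **Phases.** For $k=0,1,\dots$, as long as $|\mathcal A_k|\ge2$, let $\epsilon_k=2^{-k}$, pick any $j_k\in\mathcal A_k$, and do the following.
>
> *Step 1: Bridge period.* Play $j_k$ for $\nu_k$ rounds.
>
> *Step 2: Calibrate.* Run an experiment of duration $\nu_k$ on $o_{n_k}$ and $j_k^{n_k}$, giving the opening probability $mn_k/\nu_k$. Compute $\hat\theta(j_k^{n_k})-\hat\theta(o_{n_k})+\bar Y_{n_k}$ twice. With score $r-c_k$ and tuning $(L\epsilon_k,\alpha\epsilon_k)$, call it $\hat V$. With score $1$ and tuning $(L,\alpha)$, call it $\hat W$. Set $c_k'=c_k+\hat V/\hat W$.
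>
> *Step 3: Compare.* Run an experiment of duration $\nu_k$ on the scripts $j^b$, $j\in\mathcal A_k$, with equal probabilities. Using score $r-c_k'$ and tuning $(L\epsilon_k,\alpha\epsilon_k)$, set
> $$\hat\mu_j=c_k'+\frac{\hat\theta(j^b)-\hat\theta(j_k^b)}{\hat w_j}.$$
>
> *Step 4: Eliminate.* Let $\mathcal A_{k+1}$ consist of the arms with $\hat\mu_j\ge\max_i\hat\mu_i-\epsilon_k/4$. Set $c_{k+1}=\max_i\hat\mu_i$.
>
> When one arm remains, play it until the end.

The values $c_k'$ and $c_{k+1}$ are projected onto $[0,1]$, and a ratio with zero denominator is read as zero. Play stops at round $T$.

**Choice of $n_k$ and $\nu_k$.** Note that $\alpha\ge\alpha_0$. Let $K_k$ be $|\mathcal A_k|$ rounded up to a power of two, and set

$$\kappa=L/\alpha,\qquad H=4C_1L^2\kappa^2\le H_0,\qquad m=H/L,\qquad D=\bar KH_0^2b,$$

$$n_k=\max\{b,\ \kappa^2/\epsilon_k^2\},\qquad\Lambda_k=\kappa^2\max\{4C_1K_k,\ 2H^2\}.$$

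The duration is $\nu_k=r_k/\epsilon_k$, where the regret budget $r_k$ is

$$r_k=\max\Big\{D,\ \ \max_{i\le k}\frac{\Lambda_i}{\epsilon_i},\ \ H\max_{i<k}\min\{r_i,\epsilon_in_k\}\Big\}.\tag{1}$$

The last term, which is absent for $k=0$, pays for the replays. All these quantities are powers of two, so the required divisibilities hold. The bridge period ensures that an opening of length at most $\nu_i$ contains none of the replays of phase $i$.

## 4 Regret Analysis

### 4.1 Estimation of Error Bounds

For an interval of rounds $I$, let $\xi_I=\sum_{l<\min I}(R_l-\mu_{J_l})\,\mathbb I\{l+\tau_l\in I\}$. This is the noise in the old rewards entering $I$.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which:*

*(a) $|\bar Y_n-\theta(o_n)|\le2\sqrt{L/n}$ for all $n\le T$ and all scores;*

*(b) $\xi_I^2\le L\sum_{t\in I}N_t$ for all intervals $I\subseteq\{1,\dots,T\}$.*

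Part (a) says that the response of the opening is known. The next lemma says that an experiment estimates differences of responses, whatever the delay distributions are.

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Consider an experiment that starts at a stopping time, with its design, score and tuning determined by the past. Put $\kappa=g/\gamma$. Suppose that it ends at a round $U\le\min\{8\nu,T\}$, and that for every script $s$,*

$$\pi_s\nu\ge C_1L\Big(\frac L{\gamma^2}+\kappa^2b+\frac{\kappa^2L\sqrt b}\gamma\Big).\tag{2}$$

*Then the following holds outside an event of probability $T^{-5}$. If $\mathcal E$ occurs and*

$$\sum_{l\le U}|f_{J_l}|\le g\nu,\tag{3}$$

*then $|\hat\theta(s)-\hat\theta(s')-\theta(s)+\theta(s')|\le2\gamma$ for all scripts $s,s'$ of the experiment.*

For the score $r-c$ with $c$ near $\mu^*$, the left side of (3) is essentially the regret so far. Low regret therefore gives accurate estimates, and accurate estimates keep the regret low. The next lemma carries out this induction.

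**Lemma 3.** *With probability at least $1-1/T$, all of the following hold.*

*(i) Every completed pilot experiment has $|\hat w_j-w_j(b)|\le3\alpha_0$ for all $j$. If $b\ge2d(q)$ for some $q\ge q_0$, then $\hat q\ge q/4$ and the pilot stops.*

*(ii) Whenever $\mathcal A_k$ is defined, it contains $j^*$, all its arms have $\Delta_j\le\epsilon_k$, and $|c_k-\mu^*|\le\epsilon_k$.*

*(iii) For every $n$, the plays of phase $k$ that fall in the first $n$ rounds of the game have regret at most $4\min\{r_k,\epsilon_kn\}$.*

### 4.2 Regret Bounds

Recursion (1) appears to lose a factor $H$ in every phase. In fact it loses this factor only a doubly logarithmic number of times.

**Lemma 4.** *Let $x\ge2$, $H,\kappa\ge1$, $D\ge x$ and $\Lambda\ge xH^2\kappa^2$. Suppose that positive numbers $r_0,r_1,\dots$ satisfy*

$$r_k\le\max\Big\{D,\ \ \Lambda/\epsilon_k,\ \ H\max_{i<k}\min\{r_i,\ \epsilon_i\kappa^2/\epsilon_k^2\}\Big\}.$$

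*Then $r_k\le\max\{\Lambda/\epsilon_k,\ DH^{\log_2\log_xD}\}$ for every $k$.*

*Proof.* Let $z_k=\epsilon_kr_k/(H\kappa)^2$. Suppose $r_k>\Lambda/\epsilon_k$, so that $z_k>x$. If also $r_k>D$, then some $i<k$ satisfies both $r_k\le Hr_i$ and $r_k\le H\epsilon_i\kappa^2/\epsilon_k^2$. Multiplying these gives $z_i\ge z_k^2$. In particular $r_i>\Lambda/\epsilon_i$, so the step can be repeated from $i$.

After some number $\ell\ge0$ of steps we reach an index $i$ with $r_i\le D$. Then $x^{2^\ell}\le z_i\le D$ and $r_k\le H^\ell D$. $\square$

Define

$$\Gamma=H_0^{\,5+\log_2\log_2T}=\big(2q_0^{-1}\log T\big)^{O(\log\log T)}.$$

**Theorem 5.** *Let $b_0$ be the smallest power of two that is at least $\max\{(L/\alpha_0)^2,\ H_0^2\sqrt{T/K}/\Gamma\}$. For all reward and delay distributions, and simultaneously for all $q\in[q_0,1]$, Algorithm 1 satisfies*

$$\mathbb E[\mathfrak R_T]\le C\left(\frac{\sqrt{KT}\,\log T}q+\frac{\sqrt T\,\log^5T}{q^3}+K\,d(q)\,\Gamma\right).$$

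The proof, in Appendix C, sums Lemma 3(iii) over the phases using Lemma 4. If $q_0=2^{-\lceil\sqrt{\log T}\rceil}$, then $\Gamma=T^{o(1)}$, which gives the following.

**Corollary 6.** *There is an algorithm, depending only on $K$ and $T$, whose expected regret is*

$$\tilde O\big(\sqrt{KT}/q+\sqrt T/q^3\big)+K\,d(q)\,T^{o(1)}$$

*for all $q\ge2^{-\sqrt{\log T}}$. In particular, its expected regret is $\tilde O(\sqrt{KT})+K\,d(1/2)\,T^{o(1)}$.*

Thus an unknown median takes the place of the known mean in the bound of Pike-Burke et al. A smaller $b_0$ gives a problem dependent bound.

**Theorem 7.** *Let $b_0=(L/\alpha_0)^2$ and suppose that the optimal arm is unique. With $S=Kd(q_0)+\sum_{j\ne j^*}1/\Delta_j$, Algorithm 1 satisfies*

$$\mathbb E[\mathfrak R_T]\le1+S\,H_0^{\,8+\log_2\log_2S}.$$

For fixed $q_0$ and a fixed instance with $d(q_0)<\infty$, this is polylogarithmic in $T$.

## 5 Lower Bounds

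### 5.1 Independent Delays

**Theorem 8.** *There is an absolute constant $c_*>0$ such that the following holds whenever $T\ge K\ge q^{-4}$. There is a delay distribution with finite mean and $\mathbb P(\tau=0)\ge q$ for which every algorithm, even one told that all arms have this delay distribution, satisfies*

$$\mathbb E[\mathfrak R_T]\ge c_*\min\{T,\ \sqrt{KT}/q\}$$

*for some Bernoulli reward distributions.*

In the construction, the late rewards have mean delay $qT$. They are mixed too thoroughly to identify the best arm, but they add noise of constant variance to a prompt signal of size $q\Delta$. The mean delay is large, so there is no conflict with the upper bounds of Pike-Burke et al.

Taking $q_0\in(q/2,q]$ in Theorem 5, with the corresponding $\Gamma$, determines the minimax rate.

**Corollary 9.** *Let $d\ge1$, $K\ge q^{-4}$ and $T\ge Kd^2\Gamma^2$. The minimax expected regret over all instances with $d(q)\le d$ is $\tilde\Theta(\sqrt{KT}/q)$.*

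With labels, the rate on this class is $\tilde\Theta(\sqrt{KT/q})$. The upper bound was recalled in Section 1. The lower bound is the classical one, with each reward lost with probability $1-q$ and all divergences multiplied by $q$.

### 5.2 Reactive Delays

Now let a *scheduler* decide in each round which outstanding rewards arrive. It knows the means and sees the plays, but it does not see the values of undelivered rewards. It must deliver the current reward at once with conditional probability at least $q$.

With labels such a scheduler is harmless. The delivered rewards of each arm are i.i.d., and each play yields a sample with probability at least $q$. The usual analysis of UCB therefore gives regret $\tilde O(\sqrt{KT/q})$.

**Theorem 10.** *Let $q\le1/128$, $\rho=\lfloor1/(32q)\rfloor$ and $\ell\ge2$. Put $K=2^\ell$ and $T=1+\rho+\dots+\rho^{\ell-1}$. For every algorithm observing $(X_t,N_t)$, there are Bernoulli rewards and a scheduler such that*

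$$\mathbb E[\mathfrak R_T]\ge\frac T{4K^3}\ge\frac1{32}\,T^{\,1-3/\log_2\rho}.$$

For a small constant $q$, the regret is therefore nearly linear although $K$ is only a small power of $T$.

## 6 Conclusion

Aggregation and anonymity have different costs once the delays are unrestricted. Aggregation can make learning impossible. Anonymity alone preserves the $\sqrt{KT}$ rate and, with many arms, multiplies it by $q^{-1/2}$.

We have not determined the dependence on $q$ when $K<q^{-4}$, and we do not claim that the additive term $Kd(q)\Gamma$ or the logarithmic factors are optimal. For a common delay distribution with a small known mean, the bounds of Pike-Burke et al. remain sharper in these factors and do not use the count.

# Appendix

## A Preliminaries

We use two standard inequalities for martingale differences $Z_i$ with $|Z_i|\le z$. The Azuma–Hoeffding inequality gives

$$\mathbb P\Big(\Big|\sum_{i\le n}Z_i\Big|>z\sqrt{nL}\Big)\le2e^{-L/2}.$$

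Freedman's inequality (Freedman, 1975, Theorem 1.6), applied to both signs, gives

$$\mathbb P\Big(\Big|\sum_{i\le n}Z_i\Big|\ge y\ \text{ and }\ \sum_{i\le n}\mathbb E[Z_i^2\mid\mathcal F_{i-1}]\le\sigma^2\Big)\le2\exp\Big(-\frac{y^2/2}{\sigma^2+zy/3}\Big).$$

Note also that $L\ge64$ and $e^{-L/2}\le T^{-16}$.

## B High Probability Bounds

### B.1 Proof of Lemma 1

(a) For fixed $n$, the variables $R_l\,\mathbb I\{\tau_l\le n-l\}-\mu_{J_l}F_{J_l}(n-l)$, $l\le n$, are martingale differences bounded by one. So are the variables $\mathbb I\{\tau_l\le n-l\}-F_{J_l}(n-l)$. Except with probability $4e^{-L/2}$, both sums are at most $\sqrt{nL}$ in absolute value. For every score, $n(\bar Y_n-\theta(o_n))$ is a linear combination of the two sums with coefficients in $[-1,1]$.

(b) Fix $I$, and reveal $J_l$ and $\tau_l$ before $R_l$. The indicator in $\xi_I$ is then predictable. By optional skipping (Doob, 1953, Chapter VII), the selected variables $R_l-\mu_{J_l}$, listed in order and padded with zeros, are martingale differences bounded by one. Except with probability $2Te^{-L/2}$, the sum of the first $v$ of them is at most $\sqrt{vL}$ in absolute value for every $v\le T$. The number selected is at most $\sum_{t\in I}N_t$.

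A union bound gives total failure probability at most $(4T+2T^3)e^{-L/2}\le T^{-2}$. $\square$

### B.2 Proof of Lemma 2

Let $M=\nu/b$. Let $\mathcal F_{i-1}$ contain everything generated before block $i$, including rewards and delays not yet observed. Write

$$\sum_{t\in I_i}Y_t=b\,\theta(a_i)+\eta_i+B_i,$$

where $B_i$ is the score delivered in block $i$ by earlier plays. Then $B_i$ is $\mathcal F_{i-1}$-measurable.

Given $\mathcal F_{i-1}$ and $a_i$, the variable $\eta_i$ is a sum of $b$ independent centred variables, each with range of length at most one. Its conditional moments therefore satisfy $\mathbb E\eta_i^2\le b$ and $\mathbb E\eta_i^4\le3b^2/16+b/4\le b^2$. Hence $\mathbb E|\eta_i|^3\le b^{3/2}$.

Split $B_i=B_i'+B_i''$, where $B_i'=\sum_{l<\min I_i}f_{J_l}\mathbb I\{l+\tau_l\in I_i\}$. The remainder $B_i''$ is $\xi_{I_i}$ or $0$, depending on the score. Each reward arrives at most once and $U\le8\nu$. So $\mathcal E$ and (3) imply

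$$\frac1M\sum_i|B_i'|\le gb,\qquad\frac1M\sum_i(B_i'')^2\le8Lb.\tag{4}$$

Define the nonincreasing functions

$$\Psi(y)=\frac1M\sum_i\psi(B_i-y),\qquad\Psi_s(y)=\frac1M\sum_i\frac{\mathbb I\{a_i=s\}}{\pi_s}\,\psi(B_i+\eta_i-y).$$

By the definition of the estimator, $\Psi_s$ vanishes at $b(\hat\theta(s)-\theta(s))$. We show that, on (4), all these zeros are close to a zero of $\Psi$.

**The common shift.** Let $u=gb+\sqrt{8Lb}$, so that $h\ge64u$. Call block $i$ *heavy* if $|B_i|>h/2$. By (4), the fraction $\phi$ of heavy blocks satisfies

$$\phi\le\frac{4gb}h+\frac{128Lb}{h^2}\le\frac12.$$

If $|y|\le3u$ and block $i$ is not heavy, then $|B_i-y|\le3h/4$. So $\Psi$ has slope at most $-1/2$ on $[-3u,3u]$. Since $|\Psi(0)|\le u$ by (4), $\Psi$ has a zero $y^*\in[-2u,2u]$.

**Bounding the bias.** Fix $s$ and $|y|\le3u$, and let $Z_i$ be the $i$th summand of $\Psi_s(y)$. Then

$$\mathbb E[Z_i\mid\mathcal F_{i-1}]=\mathbb E[\psi(B_i-y+\eta_i)\mid\mathcal F_{i-1},a_i=s].$$

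For a heavy block, this differs from $\psi(B_i-y)$ by at most $\sqrt b$, because $\psi$ is 1-Lipschitz. For any other block, since $\eta_i$ is centred, it differs by at most $\mathbb E(|\eta_i|-h/4)_+\le16b^{3/2}/h^2$. The definition of $h$ gives $h\ge64\kappa\sqrt b$ and $h^2\ge4\cdot64^2L\sqrt b/\gamma$. Therefore, on (4),

$$\Big|\frac1M\sum_i\mathbb E[Z_i\mid\mathcal F_{i-1}]-\Psi(y)\Big|\le\sqrt b\,\Big(\frac{4gb}h+\frac{144Lb}{h^2}\Big)\le\frac{\gamma b}8.\tag{5}$$

**Bounding the fluctuations.** We have $|Z_i|\le h/\pi_s$. Since $|\psi|$ is subadditive,

$$\mathbb E[Z_i^2\mid\mathcal F_{i-1}]\le\frac4{\pi_s}\big(h|B_i'|+(B_i'')^2+b+9u^2\big).$$

On (4), using $gb\le h$, these terms sum to at most $C\nu(gh+L)/\pi_s$. Condition (2) implies $\pi_s\nu\gamma^2\ge C_1L(gh+L)/64$. Apply Freedman's inequality with deviation $\gamma\nu/10$, and use $\gamma\le g$. If $C_1$ is large enough, the probability that (4) holds and

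$$\Big|\Psi_s(y)-\frac1M\sum_i\mathbb E[Z_i\mid\mathcal F_{i-1}]\Big|>\frac{\gamma b}{10}\tag{6}$$

is at most $2e^{-L}$.

**Combining the terms.** Take a union bound over the scripts and over the multiples of $\gamma b/2$ in $[-3u,3u]$. By (2) and $\nu\le T$, this grid has at most $T$ points. The failure probability is at most $2(K+1)Te^{-L}\le T^{-5}$.

Choose grid points $y_-<y^*<y_+$ whose distances from $y^*$ lie in $[\gamma b/2,\gamma b]$. They exist because $\gamma b\le u$. Then $\Psi(y_-)\ge\gamma b/4$ and $\Psi(y_+)\le-\gamma b/4$. Since (5) holds and (6) does not, $\Psi_s(y_-)>0>\Psi_s(y_+)$. Hence $|\hat\theta(s)-\theta(s)-y^*/b|\le\gamma$ for every $s$. Subtracting two such inequalities proves the lemma. $\square$

### B.3 Proof of Lemma 3

**The schedule.** The budgets $r_k$ are nondecreasing, so $\nu_{k+1}\ge2\nu_k$. A pilot experiment of duration $\nu$ ends by round $2\nu$. The pilot therefore lasts at most $D\le\nu_0$ rounds, and phase $k$ ends by round $7\nu_k$.

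From (1), $\nu_k\ge H^2n_k\ge n_{k+1}\ge4^{k+1}$. This has three consequences. The opening has probability at most $1/2$ in Step 2. For $k\ge1$, the opening $o_{n_k}$ ends before phase $k$ starts. Every phase that starts has $k\le\log_2T$. The openings used in the pilot and in phase $0$ are also complete before they are replayed.

**Condition (2).** For blocks of length $b\ge(L/\gamma)^2$, condition (2) follows from $\pi_s\nu\ge3C_1L(g/\gamma)^2b$. This covers the pilot, where $\pi_s\nu\ge H_0b$. It also covers both tunings in Step 2, where the block length is $n_k$ and $\pi_s\nu_k\ge mn_k$.

In general, (2) follows from $\pi_s\nu\ge4C_1L^2\max\{\gamma^{-2},\kappa^4b\}$ by the AM–GM inequality. This covers Step 3, because $\nu_k\ge\max\{\Lambda_k/\epsilon_k^2,D\}$.

**The good event.** Assume that $\mathcal E$ holds, that none of the at most $T$ applications of Lemma 2 fails, and that no phase contains more than $2m$ replays. The number of replays in a phase is dominated by a binomial variable with mean $m\ge L$, so it exceeds $2m$ with probability at most $e^{-m/3}$. The total failure probability is at most $1/T$.

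**Statement (i).** For the score $1$ and $g=L$, condition (3) reads $U\le L\nu$, which always holds. Lemmas 1 and 2 give

$$|\hat w_j-w_j(b)|\le2\alpha_0+2\sqrt{L/b}\le3\alpha_0.$$

If $b\ge2d(q)$, then $\hat q\ge q/2-3\alpha_0\ge q/4$.

We prove (ii) and (iii) together by induction. Statement (ii) is trivial for $k=0$. Assume (ii) up to index $k$ and (iii) below index $k$.

**Statement (iii) for phase $k$.** For $k=0$ this is trivial, since the phase lasts $3r_0$ rounds. Let $k\ge1$. The pilot contributes at most $\min\{r_0,\epsilon_0n_k\}$ to the regret of $o_{n_k}$. By the induction hypothesis and (1), one replay has regret at most

$$(4k+1)\max_{i<k}\min\{r_i,\epsilon_in_k\}\le(4k+1)\,r_k/H.$$

All replays together therefore cost at most $2m(4k+1)r_k/H=(8k+2)r_k/L\le r_k$. The other plays use active arms and cost at most $3\epsilon_k\nu_k=3r_k$. This proves (iii) for $n\ge\nu_k$.

If $n<\nu_k$, then the first $n$ rounds of the game contain only bridge plays from phase $k$. These cost at most $\epsilon_kn$.

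**Statement (ii) for index $k+1$.** Suppose phase $k$ is completed. For any round $U$ in it and any $c$ with $|c-\mu^*|\le2\epsilon_k$,

$$\sum_{l\le U}|\mu_{J_l}-c|\le\mathfrak R_U+2\epsilon_kU\le(4k+5)r_k+14r_k\le L\epsilon_k\nu_k.\tag{7}$$

This is condition (3) for the score $r-c$ and $g=L\epsilon_k$.

Let $W=w_{j_k}(n_k)$. Then $W\ge w_{j_k}(b)\ge\hat q-3\alpha_0\ge253\alpha$. Lemmas 1 and 2, with (7) for $c=c_k$, give

$$|\hat V-W(\mu_{j_k}-c_k)|\le3\alpha\epsilon_k,\qquad|\hat W-W|\le3\alpha.$$

Since $|\mu_{j_k}-c_k|\le2\epsilon_k$, it follows that

$$|c_k'-\mu_{j_k}|\le\frac{9\alpha\epsilon_k}{\hat W}\le\frac{10\alpha\epsilon_k}W\le\epsilon_k.\tag{8}$$

Hence $|c_k'-\mu_j|\le2\epsilon_k$ for every $j\in\mathcal A_k$, including $j^*$, and (7) applies with $c=c_k'$.

For the score $r-c_k'$, (8) gives $|\theta(j_k^b)|\le W|\mu_{j_k}-c_k'|\le10\alpha\epsilon_k$. Lemma 2 then yields

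$$\big|\hat\theta(j^b)-\hat\theta(j_k^b)-w_j(b)(\mu_j-c_k')\big|\le12\alpha\epsilon_k.$$

Dividing by $\hat w_j\ge\hat q\ge256\alpha$ and using (i),

$$|\hat\mu_j-\mu_j|\le\frac{12\alpha\epsilon_k+3\alpha_0\cdot2\epsilon_k}{\hat q}\le\frac{\epsilon_k}8.$$

So $j^*$ survives Step 4, every survivor has gap at most $\epsilon_k/4+2\epsilon_k/8=\epsilon_{k+1}$, and $|c_{k+1}-\mu^*|\le\epsilon_k/8$. $\square$

## C Regret Bounds

We work on the event of Lemma 3. Its complement adds at most $1$ to the expected regret. No regret is incurred once a single arm remains.

When $n_k=b$, the last term of (1) is at most $Hb\le D$. We may therefore replace $n_k$ by $\kappa^2/\epsilon_k^2$ in (1), as Lemma 4 requires.

### C.1 Proof of Theorem 5

Assume $d=d(q)<\infty$, and put $\Gamma'=\Gamma/H_0^2$. Let $b$ be the last block length tried by the pilot. By Lemma 3(i), $b\le\max\{b_0,4d\}$. Since $(L/\alpha_0)^2\le H_0$,

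$$Kb\,\Gamma'\le2\sqrt{KT}+4Kd\,\Gamma.\tag{9}$$

If the game ends during the pilot, or if $D>T$, then the regret is at most $\bar KH_0^2b\le2Kb\Gamma'$, and (9) finishes the proof.

Otherwise, Lemma 4 with $x=2$ and $\Lambda=\Lambda_0$ gives $r_k\le\max\{\Lambda_0/\epsilon_k,\ DH_0^{\log_2\log_2T}\}$. Lemma 3(iii) with $n=T$ then gives

$$\mathfrak R_T\le D+4\sum_k\min\Big\{\frac{\Lambda_0}{\epsilon_k},\ \epsilon_kT\Big\}+4(1+\log_2T)\,DH_0^{\log_2\log_2T}\le16\sqrt{\Lambda_0T}+2Kb\,\Gamma'.$$

The last term is bounded by (9). For the first, $\sqrt{\Lambda_0}\le C\kappa(\sqrt K+H)$, and there are two cases.

- If $b\ge2d$, then $\hat q\ge q/4$. So $\kappa\le CL/q$ and $H\le CL^4/q^2$, which gives the first two terms of the theorem.
- If $b<2d$, then the choice of $b_0$ gives $\sqrt{KT}\le Kb_0\Gamma'\le2Kd\,\Gamma'$. So $\sqrt{\Lambda_0T}\le CH_0^2\sqrt{KT}\le CKd\,\Gamma$. $\square$

### C.2 Proof of Theorem 7

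Assume $S<\infty$. By Lemma 3(i), $b\le4H_0d(q_0)$, so $D\le SH_0^4$.

If phase $k$ is run, then $\mathcal A_k$ contains $|\mathcal A_k|-1\ge1$ suboptimal arms, each with gap at most $\epsilon_k$. Hence $1/\epsilon_k\le S$ and $K_k/\epsilon_k\le4S$, so $\Lambda_k/\epsilon_k\le SH_0^4$.

Apply Lemma 4 with $x=H_0$ and $\Lambda=H_0^4$, with $H_0$ in place of $H$ and $SH_0^4$ in place of $D$. It gives

$$r_k\le SH_0^{\,4+\log_2(4+\log_2S)}\le SH_0^{\,7+\log_2\log_2S}.$$

The regret is at most $D+4\sum_kr_k$, and $1+4(1+\log_2T)\le H_0$. $\square$

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 8

Replacing $q$ by $\max\{q,\sqrt{K/T}\}$, we may assume $q^2T\ge K$. We must then prove a bound of order $\sqrt{KT}/q$. Let $q_1\le1/4$ be a small absolute constant. If $q>q_1$, take zero delays and use the classical $\Omega(\sqrt{KT})$ bound for Bernoulli bandits (Auer et al., 2002). So assume $q\le q_1$.

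**The delays.** Let $p=1/(qT)\le q$. A reward arrives at once with probability $q$. Otherwise it joins a pool, which it leaves in each later round independently with probability $p$.

Let $M_t=t-1-\sum_{s<t}N_s$ be the size of the pool at the start of round $t$. It is observable and depends only on the delays. It is a sum of independent Bernoulli variables, with

$$\tfrac13\min\{t-1,\,qT\}\le\mathbb EM_t=(1-q)\frac{1-(1-p)^{t-1}}p\le\frac1p.$$

Put $\lambda_t=q+pM_t$. Then $\mathbb Ee^{3\lambda_t}\le C$, and for $t\ge2$,

$$\mathbb E\frac1{M_t+1}=\int_0^1\mathbb Ex^{M_t}\,dx\le\int_0^1e^{-(1-x)\mathbb EM_t}\,dx\le\frac1{\mathbb EM_t}.$$

An increasing and a decreasing function of $M_t$ are negatively correlated. So for all $t$,

$$\mathbb E\frac{e^{3\lambda_t}}{M_t+1}\le\frac C{\min\{t,qT\}}.\tag{10}$$

Let $v_t=e^{3\lambda_t}/\lambda_t\ge1$. We have $\lambda_t\ge\max\{q,\ p(M_t+1)\}$. Hence $\mathbb Ev_t\le C/q$ for $t\le qT$, and $\mathbb Ev_t\le C$ for $t>qT$ by (10). Therefore $\sum_t\mathbb Ev_t\le C_2T$ for an absolute constant $C_2\ge1$.

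**The rewards.** Under $\mathbb P_0$, all arms have mean $1/2$. Let $V_j=\sum_tv_t\mathbb I\{J_t=j\}$ and $n=4C_2T/K$. Since $K\ge q_1^{-4}$, we have $n\le T/2$ when $q_1$ is small. By averaging and Markov's inequality, some arm $j$ has $\mathbb P_0(V_j\le n)\ge3/4$.

Let $\Delta=c_1\sqrt{K/T}/q\le c_1$, where $c_1\le1/2$ is a small absolute constant. Under $\mathbb P_j$, each play of arm $j$ is *marked* with probability $2\Delta$. Marked plays pay $1$. All other plays pay a fair coin, which we may toss when the reward arrives. Thus arm $j$ has mean $1/2+\Delta$.

Call round $t$ *eligible*, and set $e_t=1$, if $J_t=j$ and $\sum_{s\le t}v_s\mathbb I\{J_s=j\}\le n$. Otherwise set $e_t=0$. Define $\mathbb Q$ like $\mathbb P_j$, except that only eligible plays can be marked. The laws $\mathbb Q$ and $\mathbb P_j$ of the observed history agree on $\{V_j\le n\}$.

**The information in one round.** Let $Z_t$ be the number of marked rewards in the pool. Under $\mathbb Q$, condition on the observed past, on $J_t$ and on $Z_t$. Let $\mathrm{KL}_t$ be the divergence of the resulting law of $(N_t,X_t)$ from its law under $\mathbb P_0$ given the observed past. By the chain rule and convexity,

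$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_0)\le\sum_t\mathbb E_{\mathbb Q}\,\mathrm{KL}_t.$$

The count $N=N_t$ has the same conditional law in both cases. Given $N=k$, the law of $X_t$ under $\mathbb P_0$ is $\mathrm{Bin}(k,1/2)$. Under $\mathbb Q$ it is a mixture of this law and another one. The weight $\beta(k)$ of the second is the conditional probability that some marked reward arrives. Every atom of $\mathrm{Bin}(k,1/2)$ is at least $2^{-k}$, so the $\chi^2$ divergence is at most $2^k\beta(k)^2$. Hence $\mathrm{KL}_t\le\mathbb E[2^N\beta(N)^2]$, where the expectation is over $N$ only.

Let $\omega=\frac{q(1-p)}{p(1-q)}\in[1,2q/p]$. Given $N=k\ge1$, the current reward is among the arrivals with probability

$$\frac{\omega k}{\omega k+M_t-k+1}\le\frac{\omega k}{\omega+M_t}\le\frac{2qk}{\lambda_t}.$$

Let $N'$ be the number of rewards leaving the pool. By symmetry within the pool,

$$\beta(k)\le\frac{4\Delta qk\,e_t}{\lambda_t}+\frac{Z_t}{M_t}\,\mathbb E[N'\mid N=k],$$

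where the last term is zero if $M_t=0$.

Any sum $N$ of independent Bernoulli variables with mean $\lambda$ satisfies $\mathbb E[N^22^N]\le\mathbb E[N4^N]\le4\lambda e^{3\lambda}$. We apply this to $N$ and to $N'$, using Jensen's inequality and $N\le N'+1$. This gives

$$\mathrm{KL}_t\le128\,\Delta^2q^2e_tv_t+32\,pZ_t^2\,\frac{e^{3\lambda_t}}{M_t+1}.\tag{11}$$

**Summing over rounds.** Since $\sum_te_tv_t\le n$, the first terms in (11) sum to at most $128\Delta^2q^2n\le Cc_1^2$.

For the second terms, take the marks of successive eligible plays from an i.i.d. sequence independent of the delays. At most $\min\{n,t\}$ eligible plays precede round $t$. So $Z_t$ is at most a $\mathrm{Bin}(\lfloor\min\{n,t\}\rfloor,2\Delta)$ variable that is independent of $M_t$. The second moment of this variable is at most $(4\Delta^2n+2\Delta)\min\{n,t\}$. By (10), the second terms have total expectation at most

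$$Cp(\Delta^2n+\Delta)\sum_{t\le T}\frac{\min\{n,t\}}{\min\{t,qT\}}\le Cpn(\Delta^2n+\Delta)\Big(2+\log K+\frac1q\Big)\le\frac{Cc_1K^{1/4}}{q^3K}\le Cc_1.$$

Here we used $pn=4C_2/(qK)$, $\Delta^2n=4C_2c_1^2/q^2$ and $1/q\le K^{1/4}$.

For small $c_1$, we obtain $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_0)\le1/8$. Pinsker's inequality gives $\mathbb P_j(V_j\le n)=\mathbb Q(V_j\le n)\ge1/2$. On this event arm $j$ is played at most $n\le T/2$ times. The expected regret under $\mathbb P_j$ is therefore at least $\Delta T/4=c_1\sqrt{KT}/(4q)$. $\square$

### D.2 Proof of Theorem 10

Let $\mathcal S_0$ be the set of all arms. For $i<\ell$, let $\mathcal S_{i+1}$ be a uniformly random half of $\mathcal S_i$. Put $y_i=1-2^{-i}$, and give arm $j$ the mean $y_i$, where $i$ is the largest index with $j\in\mathcal S_i$. Divide time into stages $i=0,\dots,\ell-1$ of lengths $\rho^i$.

**The scheduler.** In each round, independently with probability $2q$, exactly one reward is delivered. Otherwise none is. In stage $i$, the delivered reward is chosen as follows.

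- If $J_t\notin\mathcal S_i$, it is the current reward.
- If $J_t\in\mathcal S_i$, the scheduler takes an outstanding reward of an arm $j'\notin\mathcal S_i$. Since $\mu_{j'}\le2y_i-1$, we have $(\mu_{J_t}+\mu_{j'})/2\le y_i\le\mu_{J_t}$. So some $\beta\in[1/2,1]$ satisfies $\beta\mu_{J_t}+(1-\beta)\mu_{j'}=y_i$. The scheduler delivers the current reward with probability $\beta$ and the old one otherwise.
- If such an old reward is needed and none exists, the scheduler delivers the current reward. Call this a *failure*.

In every case the current reward arrives at once with probability at least $q$.

**An ideal process.** Consider the process that, in stage $i$, delivers with probability $2q$ a fresh Bernoulli variable of mean $\min\{\mu_{J_t},y_i\}$. It can be coupled to agree with the true process until the first failure. In the ideal process, the history through stage $i$ depends on the random sets only through $\mathcal S_0,\dots,\mathcal S_i$. Given that history and those sets, $\mathcal S_{i+1}$ is still a uniform half of $\mathcal S_i$.

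Let $E_i$ be the event that stage $i$ of the ideal process has at most $8q\rho^i$ deliveries and has at least half of its plays outside $\mathcal S_{i+1}$. Condition on $E_0,\dots,E_{i-1}$. The first requirement has probability at least $3/4$, by Markov's inequality. Given the history through stage $i$ and the sets $\mathcal S_0,\dots,\mathcal S_i$, the second has probability at least $1/2$, because $\mathcal S_{i+1}$ and $\mathcal S_i\setminus\mathcal S_{i+1}$ are disjoint and equally distributed. Hence

$$\mathbb P\Big(\bigcap_iE_i\Big)\ge(3/8)^\ell\ge K^{-2}.$$

**The regret.** On this intersection, stage $0$ has no delivery. Moreover, stage $i-1$ leaves at least

$$(1/2-8q)\rho^{i-1}\ge\rho^{i-1}/4\ge8q\rho^i$$

outstanding rewards of arms outside $\mathcal S_i$. These suffice for stage $i$. So no failure occurs and the two processes agree.

The last stage has at least $T/2$ rounds, and at least half of its plays have gap at least $2^{-\ell}=1/K$. The regret averaged over the random sets is therefore at least $T/(4K^3)$, and some choice of the sets attains this. Finally, $T\ge\rho^{\ell-1}$ gives $K\le2T^{1/\log_2\rho}$. $\square$
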